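# EXACT LIMITS OF ROBUST REGRESSION WITH A NORMAL CENTRE, ARBITRARY TAILS AND KNOWN ADDITIVE NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A regression vector can be estimated at rate $n^{-1/2}$ when the errors are normal on $[-d,d]$, whatever their tails. We determine what remains possible when independent noise is added:
$$X_i=c_i^T\theta+\varepsilon_i+Z_i,\qquad i=1,\dots,n.$$
The dimension is fixed, the $c_i$ are bounded, and $n^{-1}\sum c_ic_i^T\to C_0>0$. The $\varepsilon_i$ are independent and have the standard normal density $\phi$ on $[-d,d]$, an interval of probability above $\frac12$. Their tails are arbitrary and may vary with $i$. The noise law is a known normal scale mixture, possibly depending on $n$, with characteristic function $e^{-Q}$ and $Q(1)$ bounded. Put $q=\min(Q,\frac12\log n)$.

Up to powers of $\log n$, the minimax rate is
$$n^{-1/2}\exp\sup_{\kappa\ge0}\Big\{\frac2\pi\int_0^{\pi/2}q(\kappa\sec t)\,dt-d\kappa\Big\}.$$
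If the noise tends to zero and $\pi^{-1}\int q(w)(1+w^2)^{-1}dw\to k<d$, the asymptotic minimax covariance over all estimators is exactly
$$C_0^{-1}\Big/\int_{-(d-k)}^{d-k}x^2\phi(x)\,dx .$$
If instead $k\ge d$, the rate $n^{-1/2}$ is unattainable. For a fixed noise law, that rate is attainable if and only if $\int Q(w)(1+w^2)^{-1}dw<\infty$. The upper bounds are achieved by M-estimators obtained by Newton's method.

## 1 INTRODUCTION

The minimax variance theory of Huber (1964) presupposes symmetric errors. Collins (1976) confined this requirement to the middle of the distribution. He used the class $\mathcal F$ of laws with density $\phi$ on $[-d,d]$, and the class $\Psi_c$ of smooth odd functions $\psi\not\equiv0$ that are non-negative on $[0,c]$ and zero beyond $c$. When $c<d$, such a function never meets the tails. The corresponding M-estimator is then asymptotically unbiased, with variance
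$$V(\psi)=\frac{\int\psi^2\phi}{(\int\psi'\phi)^2},\qquad \inf_{\Psi_c}V=\frac1{I(c)},\qquad I(c)=\int_{-c}^cx^2\phi(x)\,dx. \tag{1.1}$$
Sheahan (1979) obtained the covariance $C_0^{-1}V(\psi)$ in a linear model with replicated rows. The theory was developed further by Collins, Sheahan and Zheng (1986) and by Lind, Mehra and Sheahan (1992).

All of this work needs the tails to be kept out of the centre exactly, and measurement noise prevents that. Put the whole tail mass $\alpha$ at a point $x_0>d$, and add noise whose density $f$ is even and strictly decreasing in $|x|$. Then
$$E\psi(\varepsilon+Z)=\alpha\int_0^c\psi(y)[f(y-x_0)-f(y+x_0)]\,dy>0$$
for every $\psi\in\Psi_c$, so each of these estimators is inconsistent. We ask whether other estimators can repair the damage, and at what cost.

We assume fixed dimension, a bounded non-degenerate design, $\alpha<\frac12$, and noise that is a known normal scale mixture with $Q(1)$ bounded. Normal, Cauchy, Student, logistic, Laplace and symmetric stable laws are such mixtures (see Andrews and Mallows (1974)). The answers involve the logarithmic integral
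$$k_n=\frac1\pi\int_{-\infty}^{\infty}\frac{\min\{Q(w),\frac12\log n\}}{1+w^2}\,dw. \tag{1.2}$$

If the noise tends to zero and $k_n\to k$, it removes exactly the length $k$ from each end of the centre. For $c<d-k$, every infinitely differentiable $\psi\in\Psi_c$ can be corrected so as to recover Sheahan's limit law. No estimator improves uniformly on $C_0^{-1}/I(d-k)$. For normal noise of standard deviation $s_n\to0$, we have $k=\frac2\pi\lim s_n(\log n)^{1/2}$. Sheahan also takes $c=d-k$, but his $k$ is the maximum bias of a starting value, whereas ours cannot be reduced by any method.

We also find the minimax rate, up to logarithmic factors, whether or not any of the centre survives. For normal noise and Cauchy noise of fixed scale $s$, the rates are respectively
$$\exp\{-(d/s)(\log n)^{1/2}\}\qquad\text{and}\qquad n^{-\frac1\pi\arctan\sinh(\pi d/2s)} .$$
A fixed noise law permits the rate $n^{-1/2}$ precisely when $k_n$ is bounded. Among symmetric stable laws, this means an index below one.

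The closest statistical work we know concerns mean-shift contamination, in which $\varepsilon$ is zero with probability $1-\alpha$ and otherwise arbitrary. For normal noise and fixed $\alpha$, Kotekal and Gao (2024) obtained the rate $(\log n)^{-1/2}$. For general noise, Diakonikolas, Iakovidis, Kane and Liu (2026) determined the required sample size up to a power. The class $\mathcal F$ has no such atom, and we identify the exponent itself. Rates between logarithmic and polynomial also arise in deconvolution under global smoothness assumptions (Butucea and Tsybakov (2008)), which $\mathcal F$ does not satisfy.

Several of our tools are classical. Correcting a kernel or a score for noise goes back to Carroll and Hall (1988) and Stefanski (1989), among others. The relation between logarithmic integrals and compact support is due to Paley and Wiener (1934) and Beurling and Malliavin (1962); see Koosis (1988). Slit-plane majorants and the replacement of a Riesz measure by zeros are standard in that subject (Eremenko and Yuditskii (2008), Belov and Havin (2013)). Duality as a source of minimax bounds appears in Donoho and Liu (1991) and Polyanskiy and Wu (2019).

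Sections 3 to 5 construct and analyse the estimators. Section 6 proves their optimality, and Section 7 treats an unknown scale of the centre.

## 2 BASIC MATHEMATICAL CONCEPTS AND RESULTS

Write $\hat f(w)=\int f(x)e^{iwx}dx$ and $\|g\|_H^2=\int(|g|^2+|g'|^2)$. By Plancherel's identity and the Schwarz inequality,
$$2\pi\int(1+x^2)|f|^2=\|\hat f\|_H^2,\qquad \int|f|\le\|\hat f\|_H. \tag{2.1}$$
The Poisson integral of a bounded continuous $g$ is $P[g](x+iy)=Eg(x+yU)$, where $y\ge0$ and $U$ is standard Cauchy. We use five standard results.

**(2.2)** (Phragmén–Lindelöf; Ransford (1995).) Let $u$ be subharmonic and bounded above on a half-plane, or on a plane slit along two rays. If $\limsup u\le0$ at every finite boundary point, then $u\le0$.

**(2.3)** (Paley–Wiener–Schwartz; Koosis (1988), Hörmander (1983).) An entire function that is $O(e^{a|z|})$ and square integrable on $\mathbb R$ is the transform of a function supported in $[-a,a]$. One bounded by $e^{a|\operatorname{Im}z|}$ is the transform of a distribution supported there.

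**(2.4)** (Van der Vaart and Wellner (1996).) For $n$ independent observations and a fixed Vapnik–Chervonenkis class of sets, the expected supremum of the absolute centred relative frequencies is $O(n^{-1/2})$, uniformly in their laws.

**(2.5)** (Sobolev.) On the unit ball of $\mathbb R^p$, $\sup|R|^2$ is at most a constant times $\sum_{|\nu|\le p}\int|\partial^\nu R|^2$.

**(2.6)** (Hájek; van der Vaart and Wellner (1996), Theorem 3.11.5.) Call $L\ge0$ a *loss* if it is bounded, continuous and even, with convex sublevel sets. If experiments $(P_{n,h})$ are locally asymptotically normal with information $J>0$, then any statistics $Y_n$ satisfy
$$\sup_{H\text{ finite}}\liminf_n\max_{h\in H}E_{n,h}L(Y_n-h)\ge EL(N(0,J^{-1})).$$

For $\kappa>0$, put $\zeta(z)=i(\kappa^2-z^2)^{1/2}$ on the plane slit along the real rays $|x|\ge\kappa$, using the principal root. Since
$$2(\operatorname{Im}\zeta)^2-2(\operatorname{Im}z)^2=|\kappa^2-z^2|-|z^2|+\kappa^2,$$
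we have $|\operatorname{Im}z|\le\operatorname{Im}\zeta\le|\operatorname{Im}z|+\kappa$. For even $g$, put $g_\kappa(v)=g((\kappa^2+v^2)^{1/2})$. Then $P[g_\kappa](\zeta(z))$ is harmonic and has boundary values $g$ on the slits. Its value at $z=0$ is
$$P[g_\kappa](i\kappa)=\frac2\pi\int_0^{\pi/2}g(\kappa\sec t)\,dt. \tag{2.7}$$

**(2.8) LEMMA:** *For $b>0$, let $\rho_b(v)=\frac{2v}{\pi^2}\log\left|\frac{v+b}{v-b}\right|$. Then $\rho_b\ge0$, $\int_0^\infty v^{-2}\rho_b(v)\,dv=1$, and for $\operatorname{Im}\zeta>0$,*
$$\frac{4b}\pi\operatorname{Im}\zeta-P[\min(v^2,b^2)](\zeta)=\int_0^\infty\log\Big|1-\frac{\zeta^2}{v^2}\Big|\,\rho_b(v)\,dv.$$

**Proof:** The normalization is the integral $\int_0^\infty v^{-1}\log|\frac{v+1}{v-1}|\,dv=\pi^2/2$. Evaluating $\int_{-b}^b(b^2-v^2)(v-\zeta)^{-1}dv$ shows that the left side equals
$$-b^2+\frac1\pi\operatorname{Im}\Big[(b^2-\zeta^2)\log\frac{\zeta-b}{\zeta+b}+2b\zeta\Big].$$
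The bracket has derivative $2\zeta\log\frac{\zeta+b}{\zeta-b}$, so the upward normal derivative on $\mathbb R$ is $\pi\rho_b$. Extended by reflection, the left side therefore has Riesz measure $\rho_b(v)\,dv$ on $\mathbb R$. So does the right side.

The right side minus the left is thus harmonic in the plane. It is bounded above by a multiple of $1+|\zeta|$, and hence is affine. It is also even and zero at the origin, so it vanishes. □

## 3 MODEL AND CLASS OF ESTIMATORS

Fix $d$ with $\int_{-d}^d\phi>\frac12$. We observe
$$X_i=c_i^T\theta+\varepsilon_i+Z_i,\qquad i=1,\dots,n, \tag{3.1}$$
where $\theta\in\mathbb R^p$ and $p$ is fixed. The rows $c_i$ are uniformly bounded, and $n^{-1}\sum c_ic_i^T$ tends to a positive definite matrix $C_0$. All the $\varepsilon_i$ and $Z_i$ are independent, and $\varepsilon_i$ has an unknown law $G_i\in\mathcal F$.

The $Z_i$ share a known law, which may depend on $n$. It is the law of $Y^{1/2}N$, where $Y\ge0$ is independent of the standard normal variable $N$. For a constant $K>0$ we require
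$$Ee^{iwZ}=Ee^{-Yw^2/2}=e^{-Q(w)},\qquad Q(1)\le K. \tag{3.2}$$

Throughout, $n$ is large, $\ell=\frac12\log n$ and $q=\min(Q,\ell)$. Thus $k_n=P[q](i)\le\ell$. The sign $\lesssim$ hides constants free of $n$, $\theta$ and the $G_i$. All stochastic orders and limits are uniform in $\theta$ and the $G_i$.

Laplace transforms are log-convex, so $Q$ and $q$ are concave non-decreasing functions of $w^2$ that vanish at zero. Consequently
$$Q(w)\le Q(1)\max(1,w^2),\qquad |wQ'(w)|\le2Q(w),\qquad q_\kappa(v)\le q(\kappa)+q(v). \tag{3.3}$$
In particular, the noise tends to zero in probability if and only if $Q(1)\to0$. Restricting the integral (1.2) to arguments beyond $|w|$ gives
$$q(w)\le\pi k_n|w|\qquad(|w|\ge1). \tag{3.4}$$
Define $q^-(w)=q((|w|-1)_+)$ and
$$M(\kappa)=\frac2\pi\int_0^{\pi/2}q(\kappa\sec t)\,dt,\qquad \Delta_n(d)=\sup_{\kappa\ge0}\{M(\kappa)-d\kappa\}. \tag{3.5}$$
We abbreviate $\Delta_n(d)$ to $\Delta_n$.

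**(3.6) LEMMA:**

a) *$\Delta_n\ge\max(0,k_n-d)$ and $\ell-\Delta_n\gtrsim\ell^{1/2}$.*

b) *$|\Delta_n(d')-\Delta_n(d)|\le\ell\,|d'-d|/d$ for $d'>0$.*

c) *If $Q(1)\to0$ and $k_n\to k<\infty$, then $P[q](z)$ and $P[q^-](z)$ tend to $k\operatorname{Im}z$ for $\operatorname{Im}z>0$.*

**Proof:** For the first inequality in a), take $\kappa=0$ and $\kappa=1$, and use $\sec t\ge\tan t$. Next put
$$B(d)=\ell-\Delta_n(d)=\inf_\kappa\{\ell-M(\kappa)+d\kappa\}.$$
If $\kappa^2\le\ell/(8K)$, then $q(\kappa\sec t)\le\ell/2$ for $t\le\pi/3$, so $\ell-M(\kappa)\ge\ell/3$. For larger $\kappa$ we have $d\kappa\gtrsim\ell^{1/2}$. This proves a).

Part b) holds because $0\le B\le\ell$, $B$ is non-decreasing and $B(d)/d$ is non-increasing.

In c), the measure $q(w)\,dw/\{\pi(1+w^2)\}$ has total mass tending to $k$, while its mass on each compact set tends to zero. Each of the two Poisson integrals is the integral against this measure of a fixed bounded function that tends to $\operatorname{Im}z$ at infinity. □

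We next specify a starting value. Choose $d_1<d_2<d$ and a $C^\infty$ function $0\le h_0\le1$, supported in $[-d_1,d_1]$, with $\int h_0\phi>\frac12$. Let $h_1\ge0$ be a non-zero $C^\infty$ function supported in $[-d,-d_2]$, and let $h_2(x)=h_1(-x)$.

Let $\chi$ be an even $C^\infty$ cutoff, equal to one on $[-\frac12,\frac12]$ and zero outside $[-1,1]$. With $W=(\ell/(2K))^{1/2}$, let $h^\sharp$ be the function whose transform is $\hat h(w)\chi(w/W)e^{Q(w)}$. A *slab* is a set $\{x:x^Tv\in J\}$ with $v\in\mathbb R^p$ and $J$ an interval. Put
$$D_n(t)=\max_{j=0,1,2}\ \sup_{\text{slabs }S}\Big|\frac1n\sum_{c_i\in S}\Big\{h_j^\sharp(X_i-c_i^Tt)-\int h_j\phi\Big\}\Big|. \tag{3.7}$$
Let $\theta^*$ be a measurable choice with $D_n(\theta^*)\le\inf D_n+1/n$.

**(3.8) DEFINITION:** *Let $\psi$ be odd and $C^\infty$, vanishing outside $[-c,c]$. Let $m$ be the multiplier that (4.2) associates with a number $\kappa\ge1$. Define the corrected score $\psi_n$ and the estimating function $F_n$ by*
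$$\hat\psi_n=\hat\psi\,m\,e^{q},\qquad F_n(t)=\frac1n\sum_{i=1}^nc_i\,\psi_n(X_i-c_i^Tt).$$
*The estimator $T_n=T_n(\psi,\kappa)$ is the limit of the Newton iterates for $F_n(t)=0$ started at $\theta^*$. If the iteration fails, $T_n=\theta^*$.*

The factor $e^q$ undoes the noise as far as the sample size allows. The factor $m$ offsets the growth of $e^q$, at the price of widening the support of the score.

## 4 THE MULTIPLIER AND THE ASYMPTOTIC DETERMINISTIC EQUATION

For $\kappa\ge1$, put
$$\tau(\kappa)=\frac2\pi\int_0^\infty\frac{q_\kappa(v)-q(\kappa)}{v^2}\,dv .$$
By concavity, the integrand is at most $q_\kappa(v)/(\kappa^2+v^2)$. Hence $\tau$ is continuous and tends to zero at infinity. By (3.3),
$$\tau(\kappa)\le\frac{q(\kappa)}\kappa+\frac2\pi\int_0^\infty\frac{q(v)}{\kappa^2+v^2}\,dv. \tag{4.1}$$

**(4.2) THEOREM:** *Suppose $\tau=\tau(\kappa)\le d$, and put $\delta=M(\kappa)-\tau\kappa$. Then $\delta\le q(\kappa)$. There is an even entire function $m$, non-negative on $\mathbb R$ and with $m(0)=1$, such that*

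a) *$|m(z)|\le e^{\tau|z|}$ and $|m(z)|\le\exp\{\delta+\tau|z|-P[q](i|z|)\}$;*

b) *$m(x)\lesssim\{(1+k_n)(1+|x|)\}^Ae^{\delta-q(x)}$ for real $x$, where $A$ is an absolute constant.*

**Proof:**

*Step I: a potential with non-negative mass.* The function $x\mapsto q((\kappa^2+x)^{1/2})$ is bounded, concave and non-decreasing. Therefore
$$q_\kappa(v)=q(\kappa)+\int\min(v^2,b^2)\,\mu(db)$$
for a finite measure $\mu$ on $(0,\infty)$. Its total mass $|\mu|$ is the right derivative of $q(\sqrt{\cdot}\,)$ at $\kappa^2$, and $\tau=\frac4\pi\int b\,\mu(db)$. Put $\rho=\int\rho_b\,\mu(db)$. By (2.8),
$$u(z):=\tau\operatorname{Im}\zeta(z)-P[q_\kappa](\zeta(z))=-q(\kappa)+\int_0^\infty\log\Big|1-\frac{z^2-\kappa^2}{v^2}\Big|\rho(v)\,dv. \tag{4.3}$$
At $z=0$ the integrand is positive, which justifies exchanging the integrals. At any other point off the slits, its absolute value is at most a multiple of the integrand at $z=0$.

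By (2.7), $u(0)=-\delta$, so (4.3) gives $\delta\le q(\kappa)$. Subtracting the value at zero yields
$$u(z)+\delta=\int\log|1-z^2/t^2|\,dN(t),\qquad N(t)=\int_0^{\sqrt{(t^2-\kappa^2)_+}}\rho(v)\,dv. \tag{4.4}$$

*Step II: bounds on the potential.* On the slits, $u=-q$. For real $|x|<\kappa$, the inequality $\log(1+y)\le y$, (2.8) and concavity give
$$u(x)\le-q(\kappa)+(\kappa^2-x^2)|\mu|\le-q(x).$$
Since $u-\tau\operatorname{Im}z$ is bounded in the upper half-plane, (2.2) gives
$$u(z)\le\tau\operatorname{Im}z-P[q](z)\qquad(\operatorname{Im}z\ge0). \tag{4.5}$$
Also $P[q_\kappa](iy)$ is non-decreasing in $y$, so
$$u(iy)+\delta\le\tau\{(\kappa^2+y^2)^{1/2}-\kappa\}\le\tau y. \tag{4.6}$$

*Step III: replacing the mass by zeros.* Let $t_j$ be the first point at which $N$ reaches $2j$, and set
$$m(z)=\prod_j(1-z^2/t_j^2)^2,$$
with $m=1$ if there are no such points. The product converges because $\int t^{-2}dN<\infty$. Put $N_1=N-2\lfloor N/2\rfloor$, so that $0\le N_1<2$. For non-real $z$, integration by parts gives
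$$\log|m(z)|-u(z)-\delta=\int_0^\infty N_1(t)\,\frac{\partial}{\partial t}\log|1-z^2/t^2|\,dt. \tag{4.7}$$
For $z=iy$ this is non-positive. Since $|m(z)|\le m(i|z|)$, part a) follows from (4.5) and (4.6).

Now let $z=x+ir$ with $r>0$ and $x\ne0$. Put $\eta(t)=\log(|t-z|/|t-ir|)$, so that
$$\log|1-z^2/t^2|=\log(1+r^2/t^2)+\eta(t)+\eta(-t).$$
The function $\eta$ vanishes at $\pm\infty$, has at most two critical points, and satisfies $|\eta|\le\log(1+|x|/r)$. Its total variation is therefore at most $4\log(1+|x|/r)$. Hence (4.7) is at most $8\log(1+|x|/r)$. As the zeros of $m$ are real,
$$m(x)\le|m(x+ir)|\le(1+|x|/r)^8\exp\{\delta+\tau r-P[q](x+ir)\}.$$
Concavity gives $q(x)-q(y)\le q(x)\min(1,2|y-x|/|x|)$. Thus, for an absolute constant $A_0$,
$$q(x)-P[q](x+ir)\le q(x)\,E\min\Big(1,\frac{2r|U|}{|x|}\Big)\le A_0\frac{r\,q(x)}{|x|}\log\Big(2+\frac{|x|}r\Big).$$
Take $r=1/(1+k_n)$. Part b) follows from (3.4) when $|x|\ge1$, and from $q(x)\le K$ when $|x|<1$. □

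By b), $\psi_n$ is a well-defined real, odd, smooth function. Put
$$S_n=\int(1+|w|)^{p+1}|\hat\psi_n(w)|\,dw,$$
and let $S_n'$ be the same integral over $\{Q>\ell\}$. The function $\psi_n$ and its first $p+1$ derivatives are bounded by $S_n$. Also put
$$\lambda_n(y)=\frac1{2\pi}\int\widehat{\psi'}(w)\,m(w)\,e^{-w^2/2}\cos(wy)\,dw. \tag{4.8}$$

**(4.9) LEMMA:** *If $|y|\le d-c-\tau$, then for every law of $\varepsilon$ in $\mathcal F$,*
$$|E\psi_n(\varepsilon+Z)|\le n^{-1/2}S_n',\qquad |E\psi_n'(\varepsilon+Z-y)-\lambda_n(y)|\le n^{-1/2}S_n'.$$

**Proof:** Define $f$ by $\hat f=\hat\psi m$. It is odd and smooth, and by (2.3) it vanishes outside $[-c-\tau,c+\tau]$. Hence $Ef(\varepsilon)=0$ and
$$Ef'(\varepsilon-y)=\int f'(x-y)\phi(x)\,dx=\lambda_n(y).$$
The function $E\psi_n(x+Z)-f(x)$ has transform $\hat\psi m(e^{q-Q}-1)$. This is zero where $Q\le\ell$. Elsewhere its modulus is at most $|\hat\psi|m=n^{-1/2}|\hat\psi_n|$. Fourier inversion gives both bounds. □

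## 5 CONSISTENCY AND ASYMPTOTIC NORMALITY

**(5.1) LEMMA:** $\|\theta^*-\theta\|=O_P(\ell^{-3})$.

**Proof:** Let $h$ be one of the $h_j$. Since $\hat h$ decreases rapidly,
$$\sup_x|Eh^\sharp(x+Z)-h(x)|\lesssim\ell^{-3}.$$
On $|w|\le W$ we have $e^Q\le n^{1/4}$. By (2.1) and (3.3), $\int|(h^\sharp)'|\lesssim\ell n^{1/4}$. Write $h^\sharp(y)=\int(h^\sharp)'(v)1\{v<y\}\,dv$, and apply (2.4) to intersections of three half-spaces of $\mathbb R^{p+1}$. This gives
$$\sup_{t,S}\Big|\frac1n\sum_{c_i\in S}\big\{h^\sharp(X_i-c_i^Tt)-Eh(\varepsilon_i-c_i^T(t-\theta))\big\}\Big|=O_P(\ell^{-3}).$$
Thus $D_n(\theta)$, and with it $D_n(\theta^*)$, is $O_P(\ell^{-3})$. Put $e_{ij}(y)=Eh_j(\varepsilon_i-y)-\int h_j\phi$ and $y_i=c_i^T(\theta^*-\theta)$. Uniformly over intervals $J$,
$$\frac1n\sum_{y_i\in J}e_{ij}(y_i)=O_P(\ell^{-3}). \tag{5.2}$$

If $|y|>2d_1$, the supports of $h_0$ and $h_0(\cdot-y)$ are disjoint. Hence $e_{i0}(y)\le1-2\int h_0\phi<0$. If $0\le y\le2d_1$, then $h_1(\cdot-y)$ is supported in $[-d,d]$, and
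$$e_{i1}(y)=\int h_1(x)\phi(x)\{e^{y(|x|-y/2)}-1\}\,dx\ge y(d_2-d_1)\int h_1\phi.$$
The function $h_2$ treats $-2d_1\le y<0$ in the same way.

Applying (5.2) to these four intervals gives $n^{-1}\sum\min(|y_i|,1)=O_P(\ell^{-3})$. Finally, $n^{-1}\sum\min(|c_i^Tv|,1)\gtrsim\min(\|v\|,1)$. For small $v$ this follows from $|c_i^Tv|\gtrsim(c_i^Tv)^2/\|v\|$, and it extends to all $v$ by monotonicity along rays. □

**(5.3) LEMMA:** *Let $\psi$ and $\kappa$ possibly depend on $n$. Suppose that*
$$d-c-\tau\gtrsim\ell^{-1},\qquad |\widehat{\psi'}(w)|\lesssim1+w^2,\qquad\lambda_n(0)\gtrsim1,\qquad S_n=o(n^{1/2}\ell^{-2}).$$
*Then, with probability tending to one, the Newton iterates converge and*
$$T_n-\theta=\{\lambda_n(0)C_0+o_P(1)\}^{-1}F_n(\theta)=O_P(n^{-1/2}S_n).$$

**Proof:** By (4.2a) and (4.8), $\lambda_n$ and $\lambda_n'$ are uniformly bounded. Let $\mathcal B$ be the closed ball of radius $\ell^{-3/2}$ about $\theta$. Applying (2.5) to $F_n'-EF_n'$ and taking expectations shows that its supremum on $\mathcal B$ is $O_P(n^{-1/2}S_n)$. Together with (4.9), this gives
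$$\sup_{\mathcal B}\|F_n'+\lambda_n(0)C_0\|=o_P(1),\qquad F_n(\theta)=O_P(n^{-1/2}S_n)=o_P(\ell^{-2}).$$
With probability tending to one, $t\mapsto t+\{\lambda_n(0)C_0\}^{-1}F_n(t)$ is therefore a contraction of $\mathcal B$ into itself. Its fixed point $t_*$ is a zero of $F_n$. Integrating $F_n'$ from $\theta$ to $t_*$ gives the stated expansion for $t_*-\theta$.

A Newton step from $t\in\mathcal B$ multiplies $t-t_*$ by $F_n'(t)^{-1}\{F_n'(t)-\bar F_n'\}$, where $\bar F_n'$ is the average of $F_n'$ between $t_*$ and $t$. With probability tending to one, this matrix has norm at most $\frac12$ throughout $\mathcal B$. Both $\theta^*$ and $t_*$ lie within $o_P(\ell^{-2})$ of $\theta$. The iterates thus remain in $\mathcal B$ and converge to $t_*$. □

**(5.4) THEOREM:** *In the model of Section 3:*

a) *There are choices of $\psi$ and $\kappa$ for which $T_n-\theta=O_P(\ell^{A_1}n^{-1/2}e^{\Delta_n})$, where $A_1$ depends only on $p$.*

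b) *Suppose $Q(1)\to0$ and $k_n\to k<d$. If $\psi\in\Psi_c$ is $C^\infty$ and $c<d-k$, then*
$$n^{1/2}\{T_n(\psi,1)-\theta\}\xrightarrow{\mathcal D}N(0,\,C_0^{-1}V(\psi)).$$

c) *If $Q$ is fixed and $\int Q(w)(1+w^2)^{-1}dw<\infty$, there are fixed $\psi$ and $\kappa$ for which $T_n-\theta=O_P(n^{-1/2})$.*

**Proof:** Let $\beta$ be an even $C^\infty$ density supported in $[-1,1]$ with $\hat\beta\ge0$. In a) and c), take $\psi(x)=-c^{-2}\beta'(x/c)$, so that $\widehat{\psi'}(w)=w^2\hat\beta(cw)\ge0$. By (4.2a) and Cauchy's estimate, $m\ge\frac12$ on a fixed neighbourhood of zero. Since $m\ge0$ on $\mathbb R$, we get $\lambda_n(0)\gtrsim1$.

a) Take $c=d/\ell$ and $d'=d-2c$. Let $\kappa$ be the least number in $[1,\infty)$ with $\tau(\kappa)\le d'$. If $\kappa=1$, then $\delta\le K$. Otherwise $\tau=d'$, and $\delta\le\Delta_n(d')\le\Delta_n+2$ by (3.6b). In either case (4.2b) gives $S_n\lesssim\ell^{A_1}e^{\Delta_n}$. This is $o(n^{1/2}\ell^{-2})$ by (3.6a), so (5.3) applies.

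b) With $\kappa=1$, we have $\tau\le q(1)+k_n$ and $\delta\le q(1)$. By (4.2a), the multipliers form a normal family. By (4.2a) and (3.6c), every limit is bounded by one in the whole plane, and so equals the constant $1$.

Hence $\hat\psi_n\to\hat\psi$ pointwise, and (4.2b) supplies a rapidly decreasing dominating function. It follows that $S_n$ is bounded, $S_n'\to0$, $\psi_n\to\psi$ uniformly, and $\lambda_n(0)\to\int\psi'\phi>0$.

By (4.9), $n^{1/2}EF_n(\theta)\to0$. Because the noise tends to zero, $\operatorname{Var}\psi_n(\varepsilon_i+Z_i)\to\int\psi^2\phi$ uniformly in $G_i$. The summands are bounded, so Lindeberg's theorem and (5.3) give the limit along every sequence of parameters and tails.

c) Take $c=d/3$. For $\kappa\ge1$ we have $Q(\kappa)/\kappa\le2\int_\kappa^\infty Q(v)(1+v^2)^{-1}dv$. Thus (4.1) provides one $\kappa$ with $\tau(\kappa)\le d/3$ for all $n$. Both $k_n$ and $\delta\le Q(\kappa)$ are bounded above, so $S_n$ is bounded. Apply (5.3). □

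## 6 OPTIMAL ESTIMATORS

Define the minimax error by
$$R_n=\inf\Big\{r:\ \text{some estimator }T\text{ has }\sup_{\theta,\,G_i\in\mathcal F}P(\|T-\theta\|>r)\le\tfrac14\Big\}.$$
To bound it below, we shift the centre and alter the tails so that the noise conceals the change.

Put $d_n=d+1/\ell$. Let $\mathcal T_n$ be the set of complex $C^\infty$ functions $f$, compactly supported in $(-d_n,d_n)$, with $|\hat f|\le e^{-q^-}$ on $\mathbb R$. With $D=d+3$, put
$$g(x)=\frac{\cosh D-\cos x}{x^2+D^2},\qquad\text{so that}\qquad\hat g(w)=\frac\pi D\sinh\{D(1-|w|)_+\}.$$
On $\mathbb R$, $g$ is comparable to $(1+x^2)^{-1}$. In the strip $|\operatorname{Im}x|\le d+2$, the function $1/g$ is analytic and of polynomial growth. For a real Schwartz function $\xi$, define
$$e_n(\xi)=\sup_{f\in\mathcal T_n}\Big|\int f\,\xi/g\Big|.$$

**(6.1) LEMMA:** *There is a real function $\Gamma$, equal to $\xi$ on $(-d_n,d_n)$, such that $\int\Gamma=0$ and*
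$$|\Gamma(x)|\lesssim\frac{n^{1/2}e_n(\xi)}{1+x^2},\qquad\int(1+x^2)\{E\Gamma(x-Z)\}^2dx\lesssim(1+k_n)^2e_n(\xi)^2 .$$
*The constants do not depend on $\xi$.*

**Proof:** Write $e_n=e_n(\xi)$. The map $f\mapsto\hat fe^{q^-}$ embeds the test functions on $(-d_n,d_n)$ in the continuous functions vanishing at infinity. By the Hahn–Banach and Riesz theorems, there is a complex measure $\omega$ of total variation at most $e_n$ such that
$$\int f\,\xi/g=\int\hat f\,e^{q^-}d\omega$$
for all these $f$. Consequently
$$\Gamma_1(x)=g(x)\int e^{iwx}e^{q^-(w)}\,\omega(dw)$$
equals $\xi$ on $(-d_n,d_n)$. It satisfies $|\Gamma_1|\le n^{1/2}e_ng$, and
$$\hat\Gamma_1(v)=\int\hat g(v+w)\,e^{q^-(w)}\,\omega(dw).$$
The function $\hat g$ is Lipschitz and supported in $[-1,1]$, and $q^-(w)\le q(v)$ whenever $|v+w|\le1$. By Minkowski's inequality, $\hat\Gamma_1e^{-q}$ and $\hat\Gamma_1'e^{-q}$ have $L^2$ and supremum norms $\lesssim e_n$.

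Subtract from $\Gamma_1$ the product of $\hat\Gamma_1(0)$ and a fixed smooth density supported in $[d+1,d+2]$. The result $\Gamma$ obeys the same bounds and has $\hat\Gamma(0)=0$.

By (2.1), it remains to bound $\hat\Gamma Q'e^{-Q}$ in $L^2$. For $|v|\le1$, use $|\hat\Gamma(v)|\lesssim e_n|v|$ and $|vQ'(v)|\le2K$. For $|v|\ge1$, (3.3) and (3.4) give
$$|Q'|e^{-Q}\le2Qe^{-Q}/|v|\le2qe^{-q}/|v|\le2\pi k_ne^{-q},$$
since $te^{-t}$ decreases for $t\ge1$. Finally, replace $\Gamma$ by its real part. □

**(6.2) LEMMA:** *If $f\in\mathcal T_n$ and $w$ is real, then $|\hat f(w)|\le\exp\{d_n(1+|w|)-\Delta_n(d_n)\}$.*

**Proof:** Put $b=1+|w|$ and $\tilde q(x)=q((|x|-b)_+)$. Then $|\hat f(w+x)|\le e^{-\tilde q(x)}$ for real $x$. Take the map $\zeta$ of Section 2 with $\kappa+b$ in place of $\kappa$, and apply (2.2) to
$$\log|\hat f(w+z)|-d_n\operatorname{Im}\zeta(z)+P[\tilde q_{\kappa+b}](\zeta(z)).$$
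This function is bounded above because $\operatorname{Im}\zeta\ge|\operatorname{Im}z|$. At $z=0$ we obtain
$$\log|\hat f(w)|\le d_n(\kappa+b)-\frac2\pi\int_0^{\pi/2}q((\kappa+b)\sec t-b)\,dt\le d_nb+d_n\kappa-M(\kappa).$$
Now take the infimum over $\kappa\ge0$. □

Let $g_0$ be the probability density equal to $\phi$ on $[-d-1,d+1]$ and proportional to $(1+x^2)^{-1}$ elsewhere. We have
$$E\Big\{\frac{\sin(Z/2)}{Z/2}\Big\}^2=\int(1-|w|)_+e^{-Q(w)}dw\ge e^{-K}.$$
So $Z$ lies in a fixed bounded interval with probability bounded away from zero, and
$$Eg_0(x-Z)\gtrsim(1+x^2)^{-1}. \tag{6.3}$$

**(6.4) THEOREM:** (Minimax rate.) *In the model of Section 3,*
$$\frac{e^{\Delta_n}}{1+k_n}\lesssim n^{1/2}R_n\lesssim\ell^{A_1}e^{\Delta_n}.$$
*In particular, $R_n=n^{-1/2}\exp\{\Delta_n+O(\log\log n)\}$.*

**Proof:** The upper bound is (5.4a). For $0<|y|\le1$, put $\xi_y=\{\phi(\cdot-y)-\phi\}/y$. In the strip $|\operatorname{Im}x|\le d+2$, the function $\xi_y/g$ is analytic with Gaussian decay, uniformly in $y$. Shifting the contour shows that its transform is $\lesssim e^{-(d+2)|w|}$ in modulus. Parseval's identity, (6.2) and (3.6b) then give $e_n(\xi_y)\lesssim e^{-\Delta_n}$. Let $\Gamma_y$ be the function supplied by (6.1), and let $\Gamma_0=0$.

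Choose $t$ with $\|t\|=a_0n^{-1/2}e^{\Delta_n}/(1+k_n)$, where $a_0$ is a small constant, and put $y_i=c_i^Tt$. By (3.6a), $|y_i|<1/\ell$. By (6.1), $g_0+y_i\Gamma_{y_i}$ is a probability density. It equals $\phi(\cdot-y_i)$ on $(-d_n,d_n)$, so it is the density of $c_i^Tt+\varepsilon_i$ for some $G_i\in\mathcal F$.

Compare this configuration with $\theta=0$ and errors of density $g_0$. By (6.1) and (6.3), the $\chi^2$ divergences between the two laws of $X_i$ have sum
$$\lesssim n\|t\|^2(1+k_n)^2e^{-2\Delta_n}=a_0^2 .$$
For small $a_0$, Pinsker's inequality makes the total variation distance between the two samples less than $\frac12$. Hence $R_n\ge\|t\|/2$. □

**(6.5) THEOREM:** (Fixed noise.) *If the noise law in Section 3 does not depend on $n$, then $R_n=O(n^{-1/2})$ if and only if*
$$\int_{-\infty}^\infty\frac{Q(w)}{1+w^2}\,dw<\infty .$$

**Proof:** Sufficiency is (5.4c). If the integral diverges, then $k_n\to\infty$. By (6.4) and (3.6a), $n^{1/2}R_n\gtrsim e^{k_n}/(1+k_n)\to\infty$. □

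**(6.6) THEOREM:** (Exact efficiency bound.) *In the model of Section 3, suppose $Q(1)\to0$ and $k_n\to k\in[0,\infty]$.*

a) *If $k<d$, then for every loss $L$ and every sequence of estimators $T_n$,*
$$\liminf_n\ \sup_{\theta,\,G_i\in\mathcal F}EL\{n^{1/2}(T_n-\theta)\}\ge EL\{N(0,\,C_0^{-1}/I(d-k))\}.$$
*Some sequence of estimators of the form (3.8) has this normal limit uniformly in $\theta$ and the $G_i$.*

b) *If $k\ge d$, then $n^{1/2}R_n\to\infty$.*

**Proof:** The case $k=\infty$ follows as in (6.5). Let $k<\infty$ and put $c_*=(d-k)_+$. Fix $0<\eta<\frac12$. Let $0\le\chi_1\le1$ be even and $C^\infty$, equal to one for $|x|\le c_*+\eta$ and to zero for $|x|\ge c_*+2\eta$. Write
$$x\phi(x)=\xi_1(x)+\xi_2(x),\qquad \xi_1(x)=x\phi(x)\chi_1(x).$$

*Step I: $e_n(\xi_2)\to0$.* Take any $f_n\in\mathcal T_n$. Applying (2.2) in each half-plane gives
$$\log|\hat f_n(x+iy)|\le d_n|y|-P[q^-](x+i|y|).$$
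By Montel's theorem and (3.6c), every subsequence of $(\hat f_n)$ has a further subsequence converging locally uniformly to an entire function bounded by $e^{c_*|y|}$. By (2.3), the limit is the transform of a distribution supported in $[-c_*,c_*]$.

Since $|\hat f_n|\le1$ on $\mathbb R$, Parseval's identity and dominated convergence show that $\int f_n\xi_2/g$ tends to the value of this distribution at $\xi_2/g$. That value is zero, because $\xi_2$ vanishes near $[-c_*,c_*]$.

*Step II: reduction to the surviving centre.* Let $\Gamma$ correspond to $\xi_2$ in (6.1). For $y=O(n^{-1/2})$, put
$$g_y(x)=g_0(x)+y\xi_1(x)+y\Gamma(x)+\{\phi(x-y)-\phi(x)-yx\phi(x)\}.$$
Uniformly in $x$, the term in braces is $O(y^2)g_0$, and Step I gives $y\Gamma=o(1)g_0$. Thus $g_y$ is a probability density, and it equals $\phi(\cdot-y)$ on $(-d_n,d_n)$. For $\theta=n^{-1/2}h$ and $y_i=c_i^T\theta$, the function $g_{y_i}$ is therefore an admissible density of $c_i^T\theta+\varepsilon_i$.

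Add noise both to $g_y$ and to $g_0+y\xi_1$. By (6.1) and (6.3), the $\chi^2$ divergence between the results is $\lesssim y^2e_n(\xi_2)^2+y^4=o(1/n)$. For each fixed $h$, replacing every $g_{y_i}$ by $g_0+y_i\xi_1$ thus changes the law of the sample by $o(1)$ in total variation.

*Step III: the bound.* In the replaced experiment, reveal the $Z_i$ as well as the $X_i$. This only enlarges the set of estimators. The log-likelihood ratio becomes
$$\sum_i\log\{1+n^{-1/2}c_i^Th\,(\xi_1/g_0)(X_i-Z_i)\}.$$
The function $\xi_1/g_0$ is bounded and has mean zero under $g_0$. The experiment is therefore locally asymptotically normal, with information $C_0\int x^2\chi_1^2\phi$. Apply (2.6) and let $\eta\to0$. This proves the inequality in a).

When $k\ge d$, the information tends to zero with $\eta$. For every fixed $r$, the worst-case probability of an error exceeding $rn^{-1/2}$ then tends to one, which proves b).

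*Step IV: attainment.* Smooth cutoffs of $\psi(x)=x$ give functions $\psi^{(j)}$, supported strictly inside $(-c_*,c_*)$, with $V(\psi^{(j)})\to1/I(c_*)$. For each $j$, (5.4b) gives uniform convergence in the bounded Lipschitz metric. Let $j=j_n$ increase sufficiently slowly. □

**(6.7) COROLLARY:**

a) *Let the noise be normal, with bounded standard deviation $s=s_n>0$. Define $a\in(0,\pi/2]$ by*
$$\sin a=\min\Big\{1,\frac{\pi d}{2s(\log n)^{1/2}}\Big\}.$$
*Then $R_n=n^{-(a+\sin a\cos a)/\pi}(\log n)^{O(1)}$. For fixed $s$, this is $\exp\{-(d/s)(\log n)^{1/2}+O(\log\log n)\}$. If $s_n(\log n)^{1/2}\to s_*<\infty$, then (6.6) holds with $k=2s_*/\pi$.*

b) *For Cauchy noise of fixed scale $s$,*
$$R_n=n^{-\frac1\pi\arctan\sinh(\pi d/2s)}(\log n)^{O(1)}.$$
*The same holds with a factor $n^{o(1)}$ for any fixed normal scale mixture with $Q(w)\sim s|w|$ at infinity, such as Student or logistic noise.*

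c) *For fixed Laplace noise, and for fixed symmetric stable noise of index below one, $R_n$ is of exact order $n^{-1/2}$.*

**Proof:** By (6.4), we must minimize $\ell-M(\kappa)+d\kappa$.

In a), put $\cos a=s\kappa/(2\ell)^{1/2}$. The expression becomes
$$\frac{2\ell}\pi(a-\sin a\cos a)+d\kappa .$$
Its derivative in $\kappa$ is $d-\frac2\pi s(2\ell)^{1/2}\sin a$, which increases with $\kappa$. The minimum is at the stated $a$ and equals $\frac{2\ell}\pi(a+\sin a\cos a)$. Direct integration gives $k_n=\frac2\pi s(\log n)^{1/2}+O(s^2)$.

In b), put $\cos a=s\kappa/\ell$. The expression becomes
$$\frac{2\ell a}\pi+\kappa\Big\{d-\frac{2s}\pi\log(\sec a+\tan a)\Big\},$$
and its derivative is the term in braces. That term vanishes when $\tan a=\sinh(\pi d/2s)$. Replacing $s|w|$ by an asymptotically equivalent $Q$ changes $q$ uniformly by $o(\ell)$, and hence changes $\Delta_n$ by $o(\ell)$.

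Part c) follows from (6.4) and (6.5). □

**(6.8) REMARK:** Suppose the design has an intercept, as Sheahan's replicated design does. Taking $t$ in that direction makes the $G_i$ in the proof of (6.4) identical. So (6.4), (6.5) and the rates in (6.7) also hold for identically distributed errors. The same is true of (6.6) in the location model. For $p>1$, the matrix lower bound in (6.6) uses tails that vary with the row.

## 7 EXTENSION TO THE CASE OF SCALE UNKNOWN

Now let $\varepsilon_i/\sigma$ have its law in $\mathcal F$. The scale $\sigma$ is fixed and unknown, and lies in a known interval $[\sigma_0,\sigma_1]\subset(0,\infty)$. The law of $Z$ remains known.

**(7.1) LEMMA:** *There are estimators with $\|\theta^*-\theta\|+|\sigma^*-\sigma|=O_P(\ell^{-3})$.*

**Proof:** In (3.7), use the functions $\{h(\cdot/\sigma')\}^\sharp$ for $h$ in a finite family to be chosen. Minimize over $t$ and $\sigma'\in[\sigma_0,\sigma_1]$. The argument leading to (5.2) is unchanged. It now applies to
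$$e_{ih}(y,r)=Eh\Big(\frac{\varepsilon_i/\sigma-y}r\Big)-\int h\phi,$$
evaluated at $y_i=c_i^T(\theta^*-\theta)/\sigma$ and $r=\sigma^*/\sigma$. The ratio $r$ lies in a fixed compact interval.

If $|y|>(1+r)d_1$, the function $h_0$ gives a negative discrepancy bounded away from zero, as before.

Suppose $|y|\le(1+r)d_1$ and $(y,r)\ne(0,1)$. The intervals $(-d,d)$ and $(y-rd,y+rd)$ overlap, and the $N(0,1)$ and $N(y,r^2)$ densities differ somewhere on the overlap. A bump placed there gives a discrepancy that is free of $G_i$. On a rectangle about $(y,r)$, it has constant sign and is bounded away from zero. Finitely many such rectangles cover these points outside a small open square about $(0,1)$.

For each $r$, these regions divide the $y$-axis into a bounded number of intervals. By (5.2), only a fraction $O_P(\ell^{-3})$ of the pairs $(y_i,r)$ lie outside the square.

Inside the square, a $C^\infty$ function $h\in\Psi_{d/2}$ satisfies $-\operatorname{sign}(y)\,e_{ih}(y,r)\gtrsim|y|$. This gives the bound on $\theta^*$. A non-negative bump $h$ supported in $|x|<\min(1,d/2)$ has
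$$\partial_re_{ih}(0,1)=\int h(x)(1-x^2)\phi(x)\,dx>0 .$$
A last use of (5.2) gives $r-1=O_P(\ell^{-3})$. □

**(7.2) THEOREM:** *The conclusions of (5.4), with hypotheses and conclusions expressed in units of $\sigma$, hold for estimators that do not use $\sigma$.*

**Proof:** Round $\sigma^*$ to the nearest multiple $\sigma'$ of $\ell^{-2}$. Apply (3.8) to the data $X_i/\sigma'$, starting at $\theta^*/\sigma'$, and multiply the result by $\sigma'$. With probability tending to one, $\sigma'$ is one of at most three non-random numbers within $\ell^{-2}$ of $\sigma$. It suffices to treat each of them.

The rescaled errors have a normal centre of variance $1+O(\ell^{-2})$ and half-length $d+O(\ell^{-2})$. Lemma (4.9) holds with this normal density in place of $\phi$, and the margin $d-c-\tau\gtrsim\ell^{-1}$ absorbs the change of length.

Using $\sigma'$ in place of $\sigma$ changes $\Delta_n$ by $O(\ell^{-1})$, by (3.6b), and changes $k_n$ by a factor tending to one. In (5.4c), a single $\kappa$ serves for all $\sigma'\ge\sigma_0/2$. The proofs of (5.3) and (5.4) now apply as written. □
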